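# Revenue Sharing with Many Asymmetric Content Providers: Sharp Bounds on the Cost of Neutrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content Providers (CPs) can finance network upgrades by giving an Internet Service Provider (ISP) a fraction of their revenue. Malik, Hanawal, Hayel and Nair proved, for linear contracts and logarithmic demand, that forcing the ISP to treat identical CPs equally hurts every player. For two unequal CPs, their general comparisons of ISP utility and social utility were numerical. We treat any number $n\ge2$ of CPs with arbitrary revenue rates, at the neutral equilibrium with positive effort. Suppose the ISP's marginal rent is log-concave in demand, as it is for logarithmic and power demand. Then neutrality lowers the ISP's expected earnings, the total CP surplus and the social utility. The social loss is at least $\log n-\frac{n-1}{en}$ times the ISP's earnings under neutrality, and this constant is best possible for every $n$. If the marginal rent is only nondecreasing, the ISP and social comparisons can reverse. In that class, every sublogarithmic demand admits rates at which the ISP prefers neutrality. We also find the exact worst-case fraction of the neutral social utility retained without neutrality, and it exceeds $7/8$.

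## I. Introduction

A CP earns more when its content is delivered well, so it has a reason to pay for caching or capacity in an access network. It usually sees only the resulting demand and not the investment itself. Malik et al. [1] model this as a moral hazard problem. Each CP offers the ISP a share of its revenue, and the ISP then chooses its efforts. In the *neutral* regime the efforts must be equal across CPs. In the *non-neutral* regime they may differ.

Their main comparison, Theorem 3 of [1], says that all players prefer the non-neutral regime when the CPs are identical and demand is logarithmic in effort. For unequal CPs they compare the regimes only when $n=2$. There the ISP's preference is established for sufficiently unequal rates, while the general claims about the ISP and social utility rest on plots. We prove these claims for every $n$, quantify the loss, and determine how the conclusions depend on the demand function.

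Our assumptions concern the *marginal rent*, the extra profit that a linear contract must leave to the ISP to induce one more unit of demand. At the neutral equilibrium with positive effort, we show the following.

- With log-concave marginal rent, the ISP, the CPs as a group and society all strictly prefer the non-neutral regime. We bound the CP and social losses from below with the best constants for every $n$. Logarithmic demand is an extremal case.
- With nondecreasing marginal rent, the CPs as a group still prefer the non-neutral regime, and a single threshold separates individual winners from losers.
- In this larger class, every demand that grows more slowly than a logarithm admits rates at which the ISP prefers neutrality.
- In the same class, removing neutrality can reduce social utility. We determine the worst relative reduction for every $n$. It is less than $1/8$.

Section II gives the model and Section III its equilibria. Section IV compares the regimes, and Section V discusses regulation. The proofs are in the appendix.

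### A. Related works

The model is that of [1]. Its published version [2] also considers a softer neutrality rule. Our statement-by-statement comparisons are with [1], as the full text of [2] was not available to us. The follow-up [3] treats one CP and several ISPs.

The neutral game is a common agency problem [4]. Zuo [5] finds a linear-contract equilibrium for homogeneous costs when only the total payment must be nonnegative. Our equilibrium equation agrees with that one when costs are homogeneous and every CP contributes. The division into contributors and free riders is familiar from the private provision of public goods [6]. Other recent work studies cooperating principals [7] and equal-pay constraints for one principal with many agents [8].

The closest method is that of Chen and Schwartz [9]. They compare uniform and differential monopoly pricing through the convexity of surplus in marginal cost. Lemma 1 and Proposition 1(2) adapt their argument, and (3) is a form of the pass-through incidence formula [10]. The sharp bounds and the reversal results need additional arguments, which use the structure of the game between the CPs.

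## II. Problem Description

There is one ISP and there are $n\ge2$ CPs. The revenue of $\mathrm{CP}_i$ per unit demand is $r_i$, where $r_1\ge\dots\ge r_n>0$, and $\bar r$ is the average rate. Effort $a_i\ge0$ costs the ISP $ca_i$, with $c>0$. It raises the demand of $\mathrm{CP}_i$ by $g(a_i)$ plus a zero-mean noise that does not depend on effort.

The function $g$ is continuous with $g(0)=0$. On $(0,\infty)$ it is $C^3$, with $g'>0$, $g''<0$ and $g'(a)\to0$ as $a\to\infty$. In [1], $g(a)=\log(1+a)$.

### A. Utilities and Linear Contracts

$\mathrm{CP}_i$ offers a fraction $\beta_i\in[0,1]$ of its revenue. Writing $b_i=\beta_ir_i$, the utilities are
$$U_{CP_i}=(r_i-b_i)g(a_i),\qquad U_{ISP}=\sum_i\big(b_ig(a_i)-ca_i\big).$$
The total CP surplus is $U_{CP}=\sum_iU_{CP_i}$, and the social utility is $SU=U_{CP}+U_{ISP}$. As in the comparisons of [1], we measure the ISP's utility by its expected earnings and impose no further participation constraint.

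### B. Neutral vs Non-Neutral regime

The CPs choose their contracts simultaneously, and the ISP then maximizes $U_{ISP}$. In the neutral regime it must set $a_1=\dots=a_n$. An equilibrium is a pure Nash equilibrium between the CPs. Superscripts $N$ and $NN$ denote equilibrium values in the neutral and non-neutral regimes.

### C. Assumptions on demand

We use the mean demand $q\in[0,\sup g)$ as the variable. Define
$$C(q)=c\,g^{-1}(q),\qquad p(q)=C'(q),\qquad \pi(q)=qp(q)-C(q),$$
$$\delta(q)=\pi'(q)=qp'(q),\qquad m(q)=(qp(q))'=p(q)+\delta(q).$$
A payment of $p(q)$ per unit induces demand $q$ and leaves the ISP the rent $\pi(q)$. Thus $\delta>0$ is the marginal rent and $m$ is the marginal payment. With $r_0=c/g'(0+)\ge0$,
$$p(q)=r_0+\int_0^q\frac{\delta(s)}s\,ds,\qquad p(q)\to\infty\ \text{ as }q\to\sup g. \tag{1}$$

We call $g$ **regular** if $\delta$ is nondecreasing, and **strongly regular** if $\log\delta$ is concave.

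Strong regularity implies regularity. Indeed, a log-concave $\delta$ with a negative derivative somewhere decays at least exponentially from there on, which would make $p$ bounded. For regular $g$, (1) forces $\delta(0+)=0$. Hence $m$ increases from $r_0$ to $\infty$, with $m'>0$.

Logarithmic demand is strongly regular, with $\delta(q)=cqe^q$ and $r_0=c$. So is $g(a)=a^\gamma$ for $0<\gamma<1$, where $\delta$ is a multiple of $q^{1/\gamma-1}$. The saturating demand $1-e^{-a}$ is regular, with $\delta(q)=cq/(1-q)^2$.

## III. Equilibrium Contracts

Throughout this section $g$ is regular.

### A. Non-neutral regime

The CPs' problems separate. A CP with rate $r$ maximizes $(r-p(q))q$, whose derivative is $r-m(q)$. It therefore induces the demand $x(r)=m^{-1}(r)$ if $r>r_0$, and $x(r)=0$ otherwise. Its surplus, the ISP's earnings from it, and their sum are
$$u(r)=\max_q\,(r-p(q))q,\qquad v(r)=\pi(x(r)),\qquad w(r)=rx(r)-C(x(r)). \tag{2}$$
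Put
$$\psi(q)=\frac{\delta(q)}{m'(q)}=\Big(\frac1q+\frac{\delta'(q)}{\delta(q)}\Big)^{-1},\qquad\psi(0)=0.$$
Since $0\le\psi(q)\le q$, the functions in (2) are $C^1$, also at $r_0$. Differentiation gives, with $x=x(r)$,
$$u'=x,\qquad v'=\psi(x),\qquad w'=x+\psi(x),\qquad \Big(\frac ur\Big)'=\frac{xp(x)}{r^2}. \tag{3}$$

### B. Neutral regime

Here the ISP chooses $q$ with $np(q)=\sum_ib_i$ if $\sum_ib_i>nr_0$, and $q=0$ otherwise.

**Theorem 1.** *Let $g$ be regular. An equilibrium with zero effort exists if and only if $r_1\le nr_0$. An equilibrium with positive effort exists if and only if $\bar r>r_0$, and there is then exactly one. Its demand $q_*$ and its contracts are determined by*
$$\sum_i\big(r_i-n\delta(q_*)\big)_+=np(q_*),\qquad b_i=\big(r_i-n\delta(q_*)\big)_+. \tag{4}$$
*Moreover, $m(q_*)<\bar r$.*

We call this the *non-zero equilibrium*. The CPs with $r_i>n\delta(q_*)$ contribute and the others ride free.

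Theorem 1 adds two cases to the description in [1]. The number of contributors can lie strictly between $1$ and $n$. Also, for two unequal CPs with logarithmic demand, a non-zero equilibrium exists when $r_1\le2c<r_1+r_2$.

At zero effort all utilities vanish and the comparison is trivial. From now on $\bar r>r_0$, and $N$ refers to the non-zero equilibrium. There $U_{ISP}^N=n\pi(q_*)>0$.

## IV. Comparison between Neutral and Non-neutral Regimes

Our main result uses the positive constants
$$A_n=\log n-\frac{n-1}{n},\qquad B_n=\log n-\frac{n-1}{en}.$$

**Theorem 2.** *Let $g$ be strongly regular, $n\ge2$ and $\bar r>r_0$. Then:*

1. $U_{ISP}^{NN}>U_{ISP}^N$.
2. $U_{CP}^{NN}-U_{CP}^N\ge A_n\,U_{ISP}^N$.
3. $SU^{NN}-SU^N\ge B_n\,U_{ISP}^N$.

*If $k\ge2$ CPs contribute, the right sides of 2 and 3 can be multiplied by $k/2$. For every $n$, none of the constants $1$, $A_n$, $B_n$ in statements 1–3 can be increased, even for $g(a)=\log(1+a)$.*

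Since $B_2>1/2$, neutrality between two CPs destroys more than half as much as the ISP earns under it. For $n\ge4$ we have $B_n>1$, so the loss exceeds those earnings in full.

We next ask what survives when $g$ is only regular.

### A. Utility of CPs

**Proposition 1.** *Let $g$ be regular and $\bar r>r_0$.*

1. *There is $\hat r\in(m(q_*),r_1)$ such that $\mathrm{CP}_i$ strictly prefers the non-neutral regime if $r_i>\hat r$, and the neutral regime if $r_i<\hat r$.*
2. *We have $U_{CP}^{NN}>U_{CP}^N$. If the rates are not all equal, every profile of linear contracts in the neutral regime, in equilibrium or not, gives total CP surplus below $U_{CP}^{NN}$.*
3. *If the rates are all equal, then the shares, the efforts, each CP's surplus and the ISP's utility are all strictly higher in the non-neutral regime.*

Part 3 extends all of Theorem 3 of [1] to regular demand.

### B. ISP utility

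The following lemma gives sufficient conditions for the other two comparisons.

**Lemma 1.** *Let $g$ be regular and $\bar r>r_0$. If $\psi$ is nondecreasing, then $U_{ISP}^{NN}>U_{ISP}^N$. If $q+\psi(q)$ is nondecreasing, then $SU^{NN}>SU^N$.*

Some condition is needed. For the ISP, logarithmic growth of demand is the boundary.

**Theorem 3.** *Let $g$ be regular and $n\ge2$.*

1. *If $\liminf_{a\to\infty}g(a)/\log a=0$, there are rates for which the neutral equilibrium is unique and $U_{ISP}^N>U_{ISP}^{NN}$.*
2. *Whenever $\bar r>r_0$, we have $U_{ISP}^N<nU_{ISP}^{NN}$. The factor $n$ is best possible over regular demands and rates.*

For example, take $g(a)=a/(1+a)$, $c=1$ and rates $(90,1)$. In terms of effort, $m=(1+2a)(1+a)^2$ and $\pi=a^2$. Under neutrality the ISP chooses $a=2$ and earns $8$. Without neutrality it chooses $a_1<2.8$ and $a_2=0$, and earns less than $7.84$.

### C. Social Utility

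Neutrality can also raise social utility, but only slightly. Define
$$\theta_n=\max_{0<t\le1}\frac{(n-1)(2-2t+\log t)}{3n-1-nt}.$$

**Theorem 4.** *Let $g$ be regular, $n\ge2$ and $\bar r>r_0$. Then*
$$SU^{NN}\ge(1-\theta_n)\,SU^N,\qquad 0<\theta_n<\tfrac18.$$
*For every $n$, the factor $1-\theta_n$ is best possible over regular demands and rates.*

Finally, we apply these results to the isoelastic family
$$g_\alpha(a)=\frac{(1+a)^{1-\alpha}-1}{1-\alpha}\quad(\alpha>0,\ \alpha\ne1),\qquad g_1(a)=\log(1+a).$$

**Corollary 1.** *Fix $n\ge2$ and $g=g_\alpha$. For every $\alpha>0$ and all rates with $\bar r>c$, we have $SU^{NN}>SU^N$. The ISP prefers the non-neutral regime for all such rates if and only if $\alpha\le1$.*

## V. Conclusions and Regulatory Issues

The numerical findings of [1] on ISP and social utility hold for any number of CPs and all strongly regular demands. In this class, the smallest possible social loss is about $\log n$ times the ISP's neutral earnings.

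Malik et al. ask whether cooperation could restore the non-neutral payoffs under neutrality. For regular demand and unequal rates, Proposition 1 shows that cooperation over linear contracts cannot do so, even with transfers between CPs.

A regulator should also consider whether demand saturates. With bounded regular demand, the ISP gains from neutrality at some rates. The social gain from neutrality is less than one eighth of the neutral social utility for every regular demand. As in [1], these conclusions assume a common technology for all CPs, and social utility omits the surplus of end users.

## Appendix

A star denotes evaluation at $q_*$, as in $p_*=p(q_*)$.

### A. Proof of Theorem 1

If $r_1\le nr_0$, no single CP can induce positive effort from $b=0$, so $b=0$ is an equilibrium. If $r_1>nr_0$, then $\mathrm{CP}_1$ secures a positive payoff with any $b_1\in(nr_0,r_1)$, so no equilibrium has zero effort.

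Now consider a profile inducing $q>0$, and let $S=\sum_{j\ne i}b_j$. As $b_i$ ranges over $[0,r_i]$, the induced demand $s$ ranges over an interval. The payoff of $\mathrm{CP}_i$ is
$$f(s)=(r_i+S-np(s))s,$$
including when $s=0$. This function is strictly concave because $m$ increases, and $f'(q)=r_i-b_i-n\delta(q)$.

At $b_i=r_i$ the derivative is negative, so this choice is not optimal. An interior $b_i$ is optimal exactly when $f'(q)=0$, and $b_i=0$ is optimal exactly when $f'(q)\le0$. Thus the equilibria with positive effort are the solutions of (4).

The function $\sum_i(r_i-n\delta(q))_+-np(q)$ is continuous and strictly decreasing from $n(\bar r-r_0)$ to $-\infty$. This gives the existence criterion and uniqueness. Finally, $\mathrm{CP}_1$ contributes and $r_2>0$, so
$$n\bar r-np_*=\sum_i\min(r_i,n\delta_*)>n\delta_*.$$
Hence $\bar r>m_*$. ∎

### B. Proof of Lemma 1

By Theorem 1, $q_*<x(\bar r)$. Both $\pi(q)$ and $\bar rq-C(q)$ increase strictly on $[0,x(\bar r)]$. Therefore
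$$U_{ISP}^N=n\pi_*<nv(\bar r),\qquad SU^N=n(\bar rq_*-C_*)<nw(\bar r).$$
By (3), the first hypothesis makes $v$ convex and the second makes $w$ convex. Jensen's inequality completes the proof. ∎

### C. Proof of Theorem 2

For any regular $g$, define
$$D(r)=u(r)-(r-p_*)q_*,$$
$$E(r)=D(r)+v(r)-\pi_*=w(r)-rq_*+C_*=\int_{q_*}^{x(r)}(r-p(s))\,ds. \tag{5}$$
Since $\sum_ib_i=np_*$,
$$U_{CP}^{NN}-U_{CP}^N=\sum_iD(r_i),\qquad SU^{NN}-SU^N=\sum_iE(r_i). \tag{6}$$
By (2) and (3), $D\ge0$ everywhere, $D(m_*)=D'(m_*)=E(m_*)=0$, and $E\ge0$ on $[m_*,\infty)$.

Now let $g$ be strongly regular. Then $\psi$ is increasing, so $v$, $D$ and $E$ are convex. We first establish three estimates.

**Lemma 2.** *For strongly regular $g$, the following hold.*

(a) $\pi_*\le m_*\psi_*$ *and* $\pi_*\le2\delta_*\psi_*$.

(b) $E(r)\ge-m_*\psi_*/e$ *for all* $r>0$.

(c) *Let $r\ge m_*$, $\sigma\in\{0,p_*\}$ and $y=(r-\sigma)/(m_*-\sigma)$. Then*
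$$D(r)\ge\psi_*(m_*-\sigma)(y\log y-y+1),\qquad E(r)\ge\psi_*(m_*-\sigma)\,y\log y.$$

*Proof.* (a) Convexity and $v(0)=0$ give $\pi_*=v(m_*)\le m_*v'(m_*)=m_*\psi_*$.

For the second bound, put $\lambda=\delta'(q_*)/\delta_*$. Monotonicity of $\delta$ gives $\pi_*=\int_0^{q_*}\delta\le q_*\delta_*$. Log-concavity gives $\lambda\delta\le\delta'$ on $(0,q_*]$, and integration yields $\lambda\pi_*\le\delta_*$. Thus
$$\pi_*/\psi_*=\pi_*/q_*+\lambda\pi_*\le2\delta_*.$$

(b) Only $r<m_*$ needs proof. There $x=x(r)\le q_*$, so (3) and (5) give
$$\Big(\frac{E(r)}r\Big)'=\frac{\psi(x)}r+\frac{C(x)-C_*}{r^2}\le\frac{\psi_*}r.$$
Integrating from $r$ to $m_*$ gives $E(r)\ge-\psi_*r\log(m_*/r)\ge-m_*\psi_*/e$.

(c) For $r\ge m_*$ we have $x=x(r)\ge q_*$ and $\delta(x)=r-p(x)\le r-\sigma$. Hence
$$D''(r)=\frac1{m'(x)}=\frac{\psi(x)}{\delta(x)}\ge\frac{\psi_*}{r-\sigma}.$$
Integrating twice from $m_*$ proves the bound on $D$. Adding the tangent inequality
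$$v(r)-\pi_*\ge\psi_*(r-m_*)=\psi_*(m_*-\sigma)(y-1)$$
proves the bound on $E$. ∎

*Part 1:* Since $\psi$ is increasing, Lemma 1 applies.

*Parts 2 and 3, one contributor:* By (4), $r_1=nm_*$. Apply Lemma 2(c) to $r_1$ with $\sigma=0$ and $y=n$. For the other CPs use $D\ge0$ and Lemma 2(b). This gives
$$\sum_iD(r_i)\ge nA_n\,m_*\psi_*,\qquad\sum_iE(r_i)\ge nB_n\,m_*\psi_*.$$
Both claims follow from (6), $m_*\psi_*\ge\pi_*$ and $U_{ISP}^N=n\pi_*$.

*Parts 2 and 3, $k\ge2$ contributors:* By (4), the contributors' average rate is $\rho=n\delta_*+np_*/k\ge m_*$. Apply Jensen's inequality to the contributors, and then Lemma 2(c) at $\rho$ with $\sigma=p_*$. Here
$$y=n+\frac{(n-k)p_*}{k\delta_*}\ge n.$$
Since $y\log y-y+1$ increases for $y\ge1$,
$$\sum_iD(r_i)\ge kD(\rho)\ge knA_n\,\delta_*\psi_*.$$
Using Lemma 2(b) for the $n-k$ free riders,
$$\begin{aligned}\sum_iE(r_i)&\ge\psi_*\big(kn\delta_*+(n-k)p_*\big)\log n-\frac{n-k}e\,\psi_*(p_*+\delta_*)\\&\ge\delta_*\psi_*\Big(kn\log n-\frac{n-k}e\Big)\\&\ge knB_n\,\delta_*\psi_*.\end{aligned}$$
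The second line uses $\log n>1/e$, and the third uses $n-k\le k(n-1)$. As $\delta_*\psi_*\ge\pi_*/2$, both claims follow with the extra factor $k/2\ge1$.

*Sharpness:* For logarithmic demand,
$$m(q)=c(1+q)e^q,\qquad\pi(q)=c\big((q-1)e^q+1\big),$$
so $\pi(q)/m(q)\to1$ as $q\to\infty$. Fix $\eta\in(0,1]$. For $q\ge1$ take
$$r_1=nm(q),\qquad r_2=\dots=r_n=\eta\,m(q).$$
Since $m(q)\le2\delta(q)$, equation (4) gives $q_*=q$.

Fix $y>0$. For large $q$, the demand $x=x(ym_*)$ satisfies
$$e^{x-q}\,\frac{1+x}{1+q}=y.$$
The two factors lie on the same side of $1$, so $|x-q|\le|\log y|$. As $q\to\infty$, the second factor therefore tends to $1$, and $x-q\to\log y$. Consequently $v(ym_*)/m_*\to y$, and
$$\frac{E(ym_*)}{m_*}=y(x-q)-\frac{e^{x-q}-1}{1+q}\to y\log y,\qquad\frac{D(ym_*)}{m_*}\to y\log y-y+1.$$

Divide (6) by $U_{ISP}^N\sim nm_*$. With $\eta=1$, the CP ratio tends to $A_n$. With $\eta=1/e$, the social ratio tends to $B_n$. Finally, $U_{ISP}^{NN}/U_{ISP}^N\to1+(n-1)\eta/n$, which is arbitrarily close to $1$ for small $\eta$. ∎

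### D. Proof of Proposition 1

*Part 1:* By (4), $U_{CP_i}^N=q_*\min(r_i,n\delta_*)$. Hence $U_{CP_i}^{NN}-U_{CP_i}^N=r_i\phi(r_i)$, where
$$\phi(r)=\frac{u(r)}r-q_*\min\Big(1,\frac{n\delta_*}r\Big).$$
By (3), $\phi$ is continuous and nondecreasing, and it is strictly increasing for $r>r_0$.

We have $\phi(m_*)<0$, because $u(m_*)=q_*\delta_*$ and $\delta_*<\min(m_*,n\delta_*)$. The largest offer satisfies $b_1\ge p_*$, and $r_1>m_*$. Thus
$$U_{CP_1}^N\le(r_1-p_*)q_*<u(r_1),$$
so $\phi(r_1)>0$. Take $\hat r$ to be the zero of $\phi$.

*Part 2:* A neutral profile inducing demand $q$ gives total CP surplus
$$n(\bar r-p(q))q\le nu(\bar r)\le\sum_iu(r_i).$$
The first inequality is strict at equilibrium, since $q_*<x(\bar r)$. The second is strict for unequal rates, since $u$ is convex and is strictly convex near $\bar r$.

*Part 3:* With common rate $r$, we have $q_*<x(r)$, and the two shares are $p(q_*)/r$ and $p(x(r))/r$. The functions $p$, $g^{-1}$ and $\pi$ increase strictly. This gives the claims on shares, efforts and the ISP. The claim on the CPs follows from Part 2 and symmetry. ∎

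### E. Proof of Theorem 3

*Part 1:* We first show that $v(nr)<nv(r)$ for some $r>r_0$. Suppose not. Fix $\rho>r_0$ and put $\gamma=v(\rho)/(n\rho)>0$. If $n^j\rho\le r<n^{j+1}\rho$ for an integer $j\ge0$, then
$$v(r)\ge v(n^j\rho)\ge n^jv(\rho)\ge\gamma r.$$
Since $xp(x)\ge\pi(x)$, equation (3) gives $(u/r)'\ge\gamma/r$ for $r\ge\rho$. Hence
$$x(r)\ge u(r)/r\ge\gamma\log(r/\rho).$$
Equivalently, $m(q)\le\rho e^{q/\gamma}$ for $q\ge x(\rho)$. For large $a$ and $q=g(a)$, it follows that
$$ca=C(q)\le qm(q)\le\rho qe^{q/\gamma}\le\rho\gamma e^{2q/\gamma}.$$
Thus $\liminf g(a)/\log a\ge\gamma/2$, a contradiction.

Choose $r>r_0$ with $v(nr)<nv(r)$. Set $r_1=nr$ and $r_2=\dots=r_n=\varepsilon$, where $0<\varepsilon\le n\delta(x(r))$. By Theorem 1, the neutral equilibrium is unique and $q_*=x(r)$. For small $\varepsilon$,
$$U_{ISP}^{NN}=v(nr)+(n-1)v(\varepsilon)<nv(r)=U_{ISP}^N.$$

*Part 2:* Since $r_1>m_*$, we have $n\pi_*<nv(r_1)\le nU_{ISP}^{NN}$.

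For sharpness, fix $t\in(0,1)$. For each integer $j\ge2$, choose a positive nondecreasing $C^1$ function $\delta_j$ on $(0,\infty)$ with
$$\int_0^t\frac{\delta_j(s)}s\,ds\le\frac1j,\qquad\delta_j=1\text{ on }[t,1],\qquad\delta_j(1+1/j)\ge j. \tag{7}$$
Define $p_j$ by (1) with $r_0=0$, and let $g_j$ be the inverse of $q\mapsto c^{-1}\int_0^qp_j$. Then $g_j$ is a regular demand with marginal rent $\delta_j$.

Take $r_1=nm_j(1)$ and any other rates in $(0,n]$. Equation (4) gives $q_*=1$. Also $r_1\le n(2-\log t)$, so $x(r_1)\le1+1/j$ for large $j$. By (5) and (7), as $j\to\infty$,
$$0\le E(r_1)\le r_1/j\to0,\qquad\pi_*\to1-t. \tag{8}$$

Now let the other rates equal $1/j$. Since $m_j(t)\ge1$, we have $x(1/j)\le t$, and so $v(1/j)\le x(1/j)/j\to0$. Moreover $\pi_*\le v(r_1)\le\pi_*+E(r_1)$. Therefore $U_{ISP}^{NN}\to1-t$, while $U_{ISP}^N\to n(1-t)$. ∎

### F. Proof of Theorem 4

*The constant:* The function defining $\theta_n$ tends to $-\infty$ at $0$, vanishes at $1$, and is positive at $1/2$. So $\theta_n>0$, and the maximum is attained in $(0,1)$. Next, $(3n-1-nt)/(n-1)\ge3-t$, and
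$$2-2t+\log t-\frac{3-t}8\le\frac58-\log\frac{15}8<0,$$
because the left side is largest at $t=8/15$. Hence $\theta_n<1/8$.

*The bound:* Let $I=\{i:E(r_i)<0\}$. For $i\in I$ we have $r_i<m_*$, so $1\notin I$. We also have $r_i>r_0$, since otherwise $E(r_i)=C_*-r_iq_*\ge0$.

For $i\in I$, write $x_i=x(r_i)=t_iq_*$ with $0<t_i<1$, and put $d_i=\delta(x_i)$. Then $r_i=p(x_i)+d_i$. By (1) and regularity, $p(s)\ge p(x_i)+d_i\log(s/x_i)$ for $s\ge x_i$. Equation (5) gives
$$-E(r_i)\le d_i\int_{x_i}^{q_*}\Big(1-\log\frac s{x_i}\Big)ds=q_*d_i(2-2t_i+\log t_i). \tag{9}$$

Under neutrality $\mathrm{CP}_1$ earns $nq_*\delta_*$ and the ISP earns $n\pi_*$. Each $i\in I$ earns $q_*\min(r_i,n\delta_*)\ge q_*d_i$. Regularity also gives $\delta_*\ge d_i$ and $\pi_*\ge q_*d_i(1-t_i)$. Since $|I|\le n-1$,
$$SU^N\ge\sum_{i\in I}\Big(q_*d_i+\frac n{n-1}(q_*\delta_*+\pi_*)\Big)\ge\sum_{i\in I}q_*d_i\,\frac{3n-1-nt_i}{n-1}.$$
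Comparing with (9) term by term and using (6),
$$SU^N-SU^{NN}\le-\sum_{i\in I}E(r_i)\le\theta_n\,SU^N.$$

*Sharpness:* Let $t$ attain $\theta_n$, and use the demands (7). Take $r_1=nm_j(1)$ and
$$r_2=\dots=r_n=m_j(t)\in[1,1+1/j].$$
Then $q_*=1$ and (8) holds. Because $\delta_j=1$ on $[t,1]$, the calculation in (9) is exact, so $-E(r_i)=2-2t+\log t$ for $i\ge2$. Consequently
$$SU^N-SU^{NN}\to(n-1)(2-2t+\log t),$$
$$SU^N=n+(n-1)r_2+n\pi_*\to3n-1-nt.$$
The ratio of these quantities tends to $\theta_n$. ∎

### G. Proof of Corollary 1

Here $r_0=c$. Put $z=1+(1-\alpha)q$, which is positive on the range of $g_\alpha$. For $\alpha\ne1$ we have $p(q)=cz^{\alpha/(1-\alpha)}$, and for $\alpha=1$ we have $p(q)=ce^q$. In both cases
$$\frac{\delta'(q)}{\delta(q)}=\frac{\alpha+1/q}z>0,\qquad\psi(q)=\frac{qz}{2+q},\qquad\psi'(q)=\frac{2z}{(2+q)^2}+\frac{z-1}{2+q}>-\frac12.$$
Thus $g_\alpha$ is regular and $q+\psi(q)$ increases. Lemma 1 gives the social comparison.

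If $\alpha\le1$, then $\delta'/\delta$ decreases, so Theorem 2 applies. If $\alpha>1$, then $g_\alpha$ is bounded, so Theorem 3(1) applies. ∎
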